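# How many degrees of separation are there in a network that nobody wants to rewire?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samoylenko et al. derived the six degrees of separation from a game in which individuals buy cheap links to raise their distance-weighted betweenness centrality. They suggested rewiring at fixed density as another possible cause. We study the networks in which no individual can gain by moving one of its links. When a pair at distance $l$ has weight $l^{-\alpha}$, with fixed $0<\alpha\le1$, we prove that every connected network of this kind on $N$ nodes has mean distance at most $(\log N)^{1+o(1)}$ and diameter at most $(\log N)^{2+o(1)}$. Nothing is assumed about density or hubs. If the minimum degree $\delta$ is at least $(\log N)^5$, the mean distance is $O(\log N/\log\delta)$. The six degrees, however, do not follow. For every positive decreasing weight there are stable networks of every odd diameter from three on, with mean distance of order $\log N/\log\delta$.

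---

Milgram's letters reached their targets in about six steps [1]. Thirty years later, Watts and Strogatz showed that short distances do not require additional links: it suffices to move a few existing ones at random [2]. People do not choose their acquaintances at random, however, and one would like to know whether self-interest has the same effect.

One well-studied motive is the advantage of being an intermediary [3–5]. Samoylenko et al. [6] let agents buy links in order to increase their weighted betweenness centrality. They proved that large Nash equilibria have diameter at most six when a link costs less than a suitable multiple of $N^{1/3}$. Their arguments need either an agent who may buy many links at once, or a hub that is already present. They proposed rewiring, which keeps the number of links fixed, as a further mechanism, and left its analysis open.

Rewiring has been studied extensively for a different payoff, the sum of an agent's distances. Alon, Demaine, Hajiaghayi and Leighton [7] bounded the diameter of the stable networks by $2^{O(\sqrt{\log N})}$ and conjectured a polylogarithmic bound. Alimi, Bilò, Gawendowicz and Lenzner [8] recently found stable networks of diameter $\Theta(\sqrt{\log N/\log\log N})$ for that payoff, using a quotient of the flag graphs of Cames van Batenburg and Korsky [9]. For rewiring under the payoff of Ref. [6], we know of no earlier bound on distances.

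Here we prove the betweenness counterpart of the polylogarithmic conjecture, for the weights $l^{-\alpha}$ with $0<\alpha\le1$. These include the weight $1/l$ used in the simulations of Ref. [6]. We also show that no constant can replace our bound.

## Results

### A rewiring game

Consider a simple undirected network on $N$ nodes. Write $d(s,t)$ for the distance, $D$ for the diameter and $\langle d\rangle$ for the mean distance. As in Ref. [6], the payoff of node $v$ is

$$W(v)=\sum_{\{s,t\}\not\ni v}\frac{\sigma_{st}(v)}{\sigma_{st}}\,f(d(s,t)).$$

Here $\sigma_{st}$ counts the geodesics (shortest paths) between $s$ and $t$, $\sigma_{st}(v)$ counts those through $v$, and $f$ is positive and decreasing. Disconnected pairs pay nothing.

In a *rewiring*, $v$ deletes any one of its links and creates a link to any non-neighbor. As in Ref. [7], either endpoint may move a link, and no consent is needed. A move may disconnect the network. A connected network is a *rewiring equilibrium* if no rewiring strictly increases the mover's payoff. Link costs play no role, since the mover's degree is unchanged.

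### The emergence of small worlds

**Theorem 1.** *Fix $0<\alpha\le1$ and let $f(l)=l^{-\alpha}$. Every rewiring equilibrium satisfies*

$$\langle d\rangle=O\big(\log N\,(\log\log N)^{16}\big),\qquad D=O\big((\log N)^2(\log\log N)^{15}\big).$$

**Theorem 2.** *For the same weights, every rewiring equilibrium with minimum degree $\delta\ge(\log N)^5$ satisfies*

$$\langle d\rangle=O\Big(\frac{\log N}{\log\delta}\Big),\qquad D=O\Big(\Big(\frac{\log N}{\log\delta}\Big)^2\Big).$$

The implied constants depend only on $\alpha$. In particular, minimum degree $N^\beta$, with $\beta>0$ fixed, forces a diameter bounded independently of $N$.

Growing balls and showing that distances concentrate are strategies familiar from distance-based games [7,10]. The added difficulty with betweenness is that deleting a link can forfeit all of its traffic, even when a short detour exists. The proof has three stages.

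1. If a ball contains many potential intermediaries, one of them earns little. That node would profit from a shortcut unless the traffic leaves the ball in many directions. A larger ball must therefore contain far more intermediaries.
2. This amplification needs a starting point, so we exclude regions that resemble a line. In such a region, either a node on a short cycle can take over the traffic of the whole cycle, or a node on a chain profits from skipping its neighbor.
3. Once all balls are large, poorly paid nodes are found everywhere. That none of them has a profitable shortcut forces exponential growth up to the typical distance.

### Seven degrees of separation, and more

Rewiring allows hubs to form, and one might expect every network of large diameter to be unstable for this reason. That is not the case.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $f$ be positive and decreasing, let $h\ge3$ be odd, and let $q\ge Ch^3f(2)/f(h)$ be a prime power. Put $k=(q+1)^{(h-1)/2}$. There is a $k$-regular network with*

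$$k^{h-1}\le N\le2k^{h-1},\qquad D=h,\qquad\langle d\rangle\ge h-1,$$

*in which every rewiring strictly lowers the mover's payoff. For a suitable link cost, no node gains by adding or deleting a single link either.*

These networks have $\langle d\rangle\ge\lfloor\log N/\log\delta\rfloor$, so the first bound of Theorem 2 is attained up to a constant factor. For $f(l)=l^{-\alpha}$, take $q$ to be the smallest admissible power of two. Then $\log N=\Theta(h^2\log h)$, and we obtain infinitely many equilibria with

$$\langle d\rangle=\Theta\big(\sqrt{\log N/\log\log N}\big).$$

The networks are the bipartite flag graphs of Ref. [9]. Flag graphs were first used as a source of equilibria in Ref. [8], where the two sides have to be folded together. We keep the bipartite graph, and count the shares of geodesics that a move wins and loses.

All proofs are in the Supplementary Information.

## Discussion and outlook

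For $f(l)=l^{-\alpha}$ with $0<\alpha\le1$, the largest diameter of a rewiring equilibrium on at most $N$ nodes is $(\log N)^{\Theta(1)}$. Stability under selfish rewiring thus guarantees a small world at every density, but no universal number of degrees of separation. This is consistent with Ref. [6]: for fixed $h$, the cost in Theorem 3 has order $N^{1-1/(h-1)}$, and only single-link moves are considered.

Our results are asymptotic and have large constants. They describe equilibria, and do not assert that a rewiring process converges. The exact power of $\log N$ remains open, as do upper bounds for $\alpha>1$ and for links that only one endpoint may move.

---

# Supplementary Information

Section I proves Theorems 1 and 2. Section II, which is independent of it, proves Theorem 3.

## I. The small-world theorem

### Definitions and preliminaries

Throughout this section, $G$ is a rewiring equilibrium and $f(l)=l^{-\alpha}$ with $0<\alpha\le1$. We use the inequalities

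$$f(l)\le\frac{l'}{l}f(l')\ \ (l\le l'),\qquad \min(l,r)f(l)\le2rf(r+l),\qquad f(l-1)\ge\Big(1+\frac\alpha l\Big)f(l).\tag{1}$$

**Definition 1.** A geodesic between $s$ and $t$ has *weight* $f(d(s,t))/\sigma_{st}$. Thus $W(v)$ is the total weight of the geodesics with $v$ in their interior.

**Definition 2.** A *core node* is a node of degree at least two. Let $B(x,r)$ be the closed ball of integer radius $r$ about $x$. Let $V(x,r)$ count its core nodes, and put $V(r)=\min_xV(x,r)$.

**Definition 3.** The shortcut $(v,u)$ *captures* the ordered pair $(s,t)$ if

$$d(s,v)+d(u,t)+4\le d(s,t).$$

**Lemma 1.** *For every core node $v$ and every node $u$,*

$$\sum_{(s,t)\text{ captured by }(v,u)}f\big(d(s,v)+d(u,t)+2\big)\le6W(v).$$

*Each term is at least $f(d(s,t))$.*

**Proof.** If some pair is captured, then $d(v,u)\ge4$. Let $k\ge2$ be the degree of $v$, and let $W^+$ be its payoff in $G+vu$.

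Deleting any of the $k+1$ links at $v$ from $G+vu$ gives either $G$ or a rewiring of $G$, so it leaves $v$ at most $W(v)$. A geodesic of $G+vu$ with $v$ in its interior survives $k-1$ of these deletions. When it survives, it remains a geodesic and its weight does not decrease. Hence $(k-1)W^+\le(k+1)W(v)$, and $W^+\le3W(v)$.

By the triangle inequality, a captured pair has $t\ne v$, and its reverse is not captured. If $s\ne v$, all its geodesics in $G+vu$ use the new link, so it pays $v$ at least the stated term. If $s=v$, the same is true of $\{v',t\}$, where $v'$ is a fixed neighbor of $v$. Each of these two classes therefore sums to at most $W^+$. ∎

### Main results

#### Large balls force larger ones

Call $x$ *$r$-remote* if $d(x,z)\ge50r$ for some node $z$ maximizing $|B(z,10r)|$. Define

$$T(x,r)=\sum_{(s,t):\ d(s,x)+d(x,t)\le d(s,t)+2r}f\big(r+d(s,t)\big),$$

where pairs are ordered and $s=t$ is allowed. The sum includes the ends of every geodesic that meets $B(x,r)$.

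**Lemma 2.** *If $r\ge1$ and $x$ is $r$-remote, then every core node $v\in B(x,r)$ satisfies*

$$W(v)\ge\frac{V(r)}{150\,V(x,11r)}\,T(x,r).$$

**Proof.** Among the nodes at distance exactly $10r$ from $x$, choose a maximal set $U$ with mutual distances greater than $2r$. The balls of radius $r$ about its members are disjoint, so $1\le|U|\le V(x,11r)/V(r)$.

Consider a pair counted in $T(x,r)$ with $d(x,t)\ge10r$. Some $u\in U$ has $d(u,t)\le d(x,t)-8r$. Then $d(s,v)+d(u,t)\le d(s,t)-5r$, so $(v,u)$ captures the pair. By Lemma 1, these pairs and their reverses contribute at most $12|U|W(v)$.

The remaining pairs contribute at most $|B(x,10r)|^2f(r)$. The shortcut $(v,z)$ captures all of $B(x,10r)\times B(z,10r)$. By the choice of $z$,

$$6W(v)\ge|B(x,10r)|^2f(23r)\ge|B(x,10r)|^2f(r)/23.$$

Thus $T(x,r)\le(12|U|+138)W(v)\le150|U|W(v)$. ∎

**Lemma 3.** *Let $\psi(r)=V(r)/(50000\,r)$. If $1\le r\le D/200$, then every node is within distance $100r$ of an $r$-remote node, and $\psi(111r)\ge\psi(r)^2$.*

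**Proof.** Any node $x_0$ has a node at distance exactly $100r$ from it. One of these two nodes, say $x$, is $r$-remote.

A geodesic of length $l$ has at most $3\min(l,r)$ interior nodes in $B(x,r)$. By (1),

$$\sum_{v\in B(x,r)}W(v)\le3r\,T(x,r).$$

Summing Lemma 2 over the core nodes of this ball gives

$$V(x_0,111r)\ge V(x,11r)\ge\frac{V(r)^2}{450r}.$$

Finally, $450\cdot111<50000$. ∎

#### No region resembles a line

**Lemma 4.** *Let $g=\lceil\log D\rceil^2$ and $r=g^5$. If $D$ is sufficiently large in terms of $\alpha$, then $\psi(111r)\ge2$.*

**Proof.** Suppose not. All asymptotic notation below refers to $D\to\infty$.

By Lemma 3, there is an $r$-remote node $x$ with $V(x,11r)=O(r)$. Also $V(r)\ge r$, because every node starts a geodesic of length $r+1$. Write $T=T(x,r)$. Lemma 2 gives an absolute constant $\eta>0$ such that

$$W(v)\ge\eta T\quad\text{for all core nodes }v\in B(x,r).\tag{2}$$

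Take a geodesic $P=(p_0,\dots,p_r)$ with $p_0=x$. Choose an integer $i\in[r/4,r/2]$ uniformly. Independently, choose $\ell$ uniformly among the $\Theta(\log g)$ numbers $100^jg\le g^2$ with $j\ge1$. Put

$$Z=B(p_i,g^2),\qquad I=\{j:|j-i|\le g^{3/4}\}.$$

Each of the first three steps establishes a property that holds with probability $1-o(1)$.

*Step 1. Little traffic starts in $Z$:*

$$S:=\sum_{s\in Z}\sum_{t\ne s}f(d(s,t))=o(T).$$

Let $M=|B(x,r)|$ and $\Phi=\sum_tf(r+d(x,t))$. Every pair with $s\in B(x,r)$ is counted in $T$, so (1) gives $M\Phi\le2T$.

A ball of radius $\varrho$ contains at most $2\varrho+1$ nodes of $P$. Consequently $\mathbb E|Z|=O(g^2M/r)$, and $\mathbb E\,(1+d(p_i,t))^{-1}=O(\log r/r)$ for every $t$. It follows that

$$\mathbb E\,f(1+d(p_i,t))=O(\log r)\,f(r+d(x,t)).$$

Indeed, if $d(x,t)<r$, apply (1) with $l'=2r$. Otherwise use $d(p_i,t)\ge(r+d(x,t))/4$.

For $s\in Z$ and $t\ne s$, we have $1+d(p_i,t)\le(g^2+2)d(s,t)$. Hence

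$$S\le(g^2+2)\,|Z|\sum_tf(1+d(p_i,t)).$$

Apply Markov's inequality to each of the two random factors. With probability $1-o(1)$, we get $S\le g^4(\log r)^2M\Phi/r=o(T)$.

*Step 2. Almost all passing traffic follows $P$.*

Call a geodesic $Q$ *passing* if it meets $B(p_i,g)$ and has no end in $Z$. Call it *stray* if, in addition, $d(p_{i+\ell},Q)>\ell/4$. We claim that the stray geodesics have total weight $o(T)$.

Fix a geodesic $Q$, of length $l$, that is stray for some choice of $(i,\ell)$. Then $l\ge g^2$, and its ends are counted in $T$. Whenever it is stray,

$$\ell/4<d(p_{i+\ell},Q)\le2\ell.$$

These intervals are disjoint for different $\ell$. So, among the choices that make $Q$ stray, the sum $i+\ell$ determines $(i,\ell)$.

Only $O(\min(l,r))$ nodes of $P$ lie within distance $2g^2$ of $Q$. Thus $Q$ is stray with probability $O(\min(l,r)/(r\log g))$. By (1), the expected stray weight is $O(T/\log g)$, and Markov's inequality proves the claim.

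*Step 3. No long branch leaves $P$ at an index in $I$.*

Put $g'=\lfloor g/3\rfloor$. Call $j$ a *fork* if some node at distance $g'$ from $p_j$ has $p_j$ as its unique nearest node on $P$. Every node on a geodesic from that node to $p_j$ has the same unique nearest node.

Different forks therefore give disjoint sets of $g'-1$ core nodes in $B(x,11r)$. Hence there are $O(r/g)$ forks, and $I$ contains one with probability $O(g^{-1/4})$.

Now fix $(i,\ell)$ with all three properties.

*Step 4. The ball $B(p_i,g)$ induces a tree.*

Otherwise it contains a cycle $\Gamma$ of length at most $2g+1$. Any two nodes of $\Gamma$ are within distance $\lfloor|\Gamma|/2\rfloor$. A geodesic therefore contains at most $\lfloor|\Gamma|/2\rfloor+1\le\frac34|\Gamma|$ of them.

Let $\Theta$ be the total weight of the passing geodesics that are not stray. By averaging and Steps 1 and 2, some $v\in\Gamma$ has $W(v)\le\frac34\Theta+o(T)$. Together with (2), this gives $W(v)<\Theta$.

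Let $v$ move one of its links on $\Gamma$ to $u=p_{i+\ell}$. A geodesic counted in $\Theta$ contains a node $y\in B(p_i,g)$ and a node $y'$ within distance $\ell/4$ of $u$. Its segment from $y$ to $y'$ has length at least $3\ell/4-g$. The route through the new link has length at most $2g+1+\ell/4$, and bypassing the deleted link along $\Gamma$ adds at most $2g$.

Since $\ell\ge100g$, the ends of the geodesic become strictly closer. All their new geodesics therefore pass through $v$. The new payoff is at least $\Theta$, contradicting equilibrium.

*Step 5. For $j\in I$, all neighbors of $p_j$ other than $p_{j\pm1}$ are leaves.*

Remove the links of $P$ from the tree of Step 4. Let $A_j$ be the component containing $p_j$, rooted at $p_j$. Suppose it has a node at depth $g'$. Every path of length at most $g'$ from that node stays in $B(p_i,g)$, so $j$ is a fork, contrary to Step 3.

Thus $A_j$ has depth less than $g'$, and it is attached to the rest of $G$ only at $p_j$. If its depth were at least two, let $v$ be the parent of a deepest node. Every geodesic with $v$ in its interior would end at a leaf in $Z$. Then $W(v)\le S$, contradicting (2).

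*Step 6. Some node profits from skipping its neighbor.*

For $j\in I$ and $t\notin A_j$, let $d_j^\pm(t)$ be the distance from $t$ to $p_{j\pm1}$ in $G-A_j$, possibly infinite. Let $\sigma^\pm$ count the corresponding geodesics. For $e\in\{0,1\}$, set

$$\theta_j^e(t)=\begin{cases}1,&d_j^-(t)+e<d_j^+(t),\\ \sigma^-/(\sigma^-+\sigma^+),&d_j^-(t)+e=d_j^+(t),\\ 0,&d_j^-(t)+e>d_j^+(t).\end{cases}$$

This is the share of the traffic from $t$ to $A_j$ that arrives through $p_{j-1}$, when that side is handicapped by $e$ steps. Define

$$\Delta_j=\sum_{s\in A_j}\sum_{t\notin A_j}\big(\theta_j^0(t)-\theta_j^1(t)\big)f(d(s,t)).$$

Then $0\le\Delta_j\le S\le T$.

Suppose that $j\pm1\in I$ and $|A_{j+1}|\ge|A_j|$. Let $v=p_{j-1}$ move its link from $p_j$ to $p_{j+1}$. For pairs outside $A_j$, this just merges two consecutive links into one. Only paths through $v$ are shortened, so none of these pairs pays $v$ less. Pairs inside $A_j$ pay nothing before or after. We examine three disjoint classes of pairs.

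(a) *Pairs with no end in $Z$ and with a geodesic through $p_j$.* Such a pair, at distance $l$, paid $v$ at most $f(l)$ and now pays $f(l-1)$. The sum of $f(l)$ over these pairs is at least $W(p_j)-S\ge\eta T/2$. By (1), the gain is at least

$$\gamma=\frac{\alpha\eta T}{2D}.$$

(b) *Pairs with an end in $A_j\cup A_{j+1}$.* Let $s\in A_j$, $t\notin A_j\cup\{v\}$ and $l=d(s,t)$. Abbreviate $\theta^e=\theta_j^e(t)$. The payment of $\{s,t\}$ changes from $\theta^0f(l)$ to $\theta^1f(l+1)$. The loss is

$$(\theta^0-\theta^1)f(l)+\theta^1\big(f(l)-f(l+1)\big).$$

Choose an injection $s\mapsto s'$ from $A_j$ to $A_{j+1}$ that takes $p_j$ to $p_{j+1}$. If $\theta^1>0$, then $t\notin A_{j+1}$, and $\{s',t\}$ now pays $\theta^1f(l)$. It previously paid at most $\theta^1f(l+1)$: its shortest route through $v$ had length $l+1$, and was not a geodesic unless $\theta^1=1$.

This cancels the second term of the loss. The net loss in class (b) is at most $\Delta_j$.

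(c) *Pairs with $s\in A_a$, where $a\in I$, $a\le j-2$ and $\theta_a^0(t)>\theta_a^1(t)$.* Here $d_a^+(t)-d_a^-(t)\in\{0,1\}$. The node $t$ lies in no $A_b$ with $b\in I$. Otherwise one of these distances would be at most $2g^{3/4}+1$, while the other would exceed $g/2$ by Step 4.

In $G-A_a$, therefore, every path from $t$ to $p_{a+1}$ passes through $p_{j+1},p_j,v$, and no simple path from $t$ to $p_{a-1}$ contains $v$. The move shortens paths of the first kind by one. The share of $v$ rises from $1-\theta_a^0(t)$ to $1-\theta_a^1(t)$, and the distance does not increase. For each $a$, the gain is at least $\Delta_a$.

Equilibrium now requires

$$\Delta_j\ge\gamma+\sum_{a\in I,\ a\le j-2}\Delta_a.$$

List the indices $j$ of one parity that satisfy our supposition. Their values $\Delta_j$ are successively at least $\gamma,2\gamma,4\gamma,\dots$. Since $\Delta_j\le T$, only $O(\log D)$ interior indices of $I$ have $|A_{j+1}|\ge|A_j|$.

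By reflection, only $O(\log D)$ have $|A_{j-1}|\ge|A_j|$. For any consecutive interior indices $j,j+1$, either $j$ is of the first kind or $j+1$ is of the second. Thus $|I|=O(\log D)$. This contradicts $|I|\ge(\log D)^{3/2}$. ∎

#### From large balls to short distances

**Lemma 5.** *Suppose that $V(J)\ge KD$, where $J\ge1$ and $K\ge\max(D,60000)$. Then*

$$\langle d\rangle=O\Big(J\,\frac{\log N}{\log K}\Big),\qquad D=O\Big(J\Big(\frac{\log N}{\log K}\Big)^2\Big).$$

**Proof.** Note that $K\le N$. Choose a maximal set of nodes $x_i$ with mutual distances greater than $2J$. The balls $B(x_i,J)$ are disjoint. In each, choose a core node $v_i$ of least payoff. Every node is within $2J$ of some $x_i$, and hence within $3J$ of $v_i$.

By Lemma 1, the number of pairs captured by $(v_i,u)$ is at most

$$\frac6{KDf(D)}\sum_{v\in B(x_i,J)}W(v).$$

An unordered pair at distance $l$ pays out $(l-1)f(l)\le Df(D)$ in total. We obtain the following bound.

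> (∗) Fix $u$ and any set of indices $i$. The shortcuts $(v_i,u)$ make at most $3/K$ times as many captures, counted with multiplicity, as there are ordered pairs with a geodesic meeting one of the corresponding balls. In particular, they make at most $3N^2/K$ captures.

*Concentration.* Let $s,t,s',t'$ be independent uniform nodes. If $d(s,t)\ge d(s',t)+7J$, then some $(v_i,s')$ captures $(s,t)$. By (∗), this has probability at most $3/K$. Applying this once at each end gives

$$\Pr[d(s,t)\ge d(s',t')+14J]\le6/K.$$

Let $R$ be the least integer with $\Pr[d(s,t)\le R]\ge1/100$, and put $R'=R+14J$. Then $\Pr[d(s,t)\ge R']\le600/K$. Since $K\ge D$, we get $\langle d\rangle=O(R')$.

*Growth.* Call two nodes *partners* if their distance lies in $[R,R']$. At most a fraction $1/50$ of the ordered pairs are not partners. Let $X$ be the set of nodes with at least $3N/4$ partners. Then $|X|\ge3N/4$, and every node of $X$ has at least $N/2$ partners in $X$.

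Put $M_a=\max_u|B(u,a)\cap X|$. Fix $0\le a\le R-7J$ and a node $u$ attaining $M_a$. There are at least $M_aN^2/4$ triples $(s,t,s')\in X^3$ in which $s\in B(u,a)$ and $t$ is a partner of both $s$ and $s'$.

For each triple, follow a geodesic from $t$ to $s'$ for $R-a-7J$ steps. Choose $v_i$ within $3J$ of the node reached. Then $(v_i,u)$ captures $(t,s)$, and $d(v_i,s')\le a+24J$. By (∗),

$$\frac{M_aN^2}4\le\frac{3N^2}K\,M_{a+24J}.$$

So $M_{a+24J}\ge(K/12)M_a$. Since $1\le M_a\le N$, it follows that $R'=O(J\log N/\log K)$. This proves the first bound.

*Diameter.* Fix $z\in X$, write $\rho(s)=d(z,s)$, and put $j_0=2R'+7J$. At least $3N/4$ nodes $t$ have $\rho(t)\le R'$.

Suppose $\rho(s)\ge j\ge j_0$, and choose $x_i$ within $2J$ of $s$. The shortcut $(v_i,z)$ captures $(s,t)$ for all these nodes $t$. Moreover, $\rho\ge j-3J$ throughout $B(x_i,J)$.

Any node $y$ on a geodesic between $s'$ and $t'$ satisfies

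$$2\rho(y)\le\rho(s')+d(s',t')+\rho(t')\le2\rho(s')+2\rho(t').$$

Let $\rho,\rho'$ denote the values at two independent uniform nodes. Then (∗) gives

$$\Pr[\rho\ge j]\le\frac4K\Pr[\rho+\rho'+3J\ge j]\qquad(j\ge j_0).$$

Summing over $j$ against the increments of $e^{\lambda j}$, we find that $\phi(\lambda)=\mathbb Ee^{\lambda\rho}$ satisfies

$$\phi(\lambda)\le e^{\lambda j_0}+\frac4Ke^{3\lambda J}\phi(\lambda)^2\qquad(\lambda\ge0).$$

For $\lambda\le\lambda_0=(\log K)/(4j_0)$, this implies $\phi\le K^{1/4}+4K^{-3/4}\phi^2$, which excludes the value $\phi=2K^{1/4}$. Since $\phi$ is continuous and $\phi(0)=1$, we have $\phi(\lambda_0)<2K^{1/4}$.

Therefore $e^{\lambda_0\max\rho}\le2NK^{1/4}$, and $D\le2\max\rho=O(j_0\log N/\log K)$. ∎

**Proof of Theorem 1.** We may assume that $D$ is large in terms of $\alpha$. Start from Lemma 4, and apply Lemma 3 a total of $\lceil\log_2\log_2D\rceil+1$ times. This gives a radius

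$$J=O\big((\log D)^{10+\log_2111}\big)=O\big((\log D)^{17}\big)$$

with $V(J)\ge D^2$. All radii used are below $D/200$.

Lemma 5 with $K=D$ gives $D=O((\log D)^{15}(\log N)^2)$ and $\langle d\rangle=O((\log D)^{16}\log N)$. The first estimate implies $\log D=O(\log\log N)$, and both claims follow. ∎

**Proof of Theorem 2.** For large $N$, Theorem 1 gives $D\le\sqrt\delta$. All nodes are core nodes, so $V(1)\ge\delta$. Apply Lemma 5 with $J=1$ and $K=\sqrt\delta$. ∎

## II. Equilibria of arbitrary odd diameter

### The flag networks

Now $f$ is any positive decreasing function, and implied constants are absolute. Put $L=h-1$ and $\epsilon=h^2/q$. Then $1/k\le\epsilon$, and $\epsilon$ is small when $C$ is large.

We recall the graph of Ref. [9]. A complete flag in $\mathbb F_q^h$ is a chain of subspaces $F_1\subset\dots\subset F_L$ with $\dim F_j=j$. The nodes of $G$ are the odd parts $(F_1,F_3,\dots)$ and the even parts $(F_2,F_4,\dots)$ of complete flags. Each complete flag is a link between its two parts.

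Each missing subspace can be chosen in $q+1$ ways, so $G$ is bipartite and $k$-regular. The group $GL_h(q)$ preserves the sides and is transitive on links. This is the symmetry used below.

Any two complete flags are induced by two orderings of a common basis. Odd–even transposition sorting connects these orderings in $h$ rounds, starting with either parity (see Lemma 2.1 of Ref. [9]). The rounds alternately preserve the even and the odd part. Hence any two nodes on the same side are joined by a walk of length $L$.

There are at least $q^{hL/2}$ complete flags. The size $n$ of each side therefore satisfies

$$(1-\epsilon)k^L\le n\le k^L.$$

From any node, at most $2k^{L-1}$ nodes are at distance less than $L$, and at least $n-k^{L-1}$ are at distance $L+1$. This gives the stated size, diameter and mean distance.

Call a walk *plain* if it is the only walk of its length between its ends. Plain walks are geodesics, and their subwalks are plain.

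**Lemma 6.**

1. *For $j\in\{0,1,2\}$, two nodes whose distance has the parity of $j$ are joined by at least $k^j$ walks of length $L+j$.*
2. *For $l\le L$, all but a fraction $2\epsilon$ of the walks of length $l$ from a given node are plain. The same holds for walks with a given directed link in a given position.*
3. *Let $u,v$ be on opposite sides and $1\le b\le L+1$. At most a fraction $3\epsilon$ of the walks of length $b-1$ from $u$ end at distance less than $b$ from $v$. In particular, at most a fraction $3\epsilon$ of the walks of length $b$ from $v$ are not geodesics.*

**Proof.** For part 1, choose the first $j$ steps freely.

For part 2, the $k^L$ walks of length $L$ from a node cover $n$ ends. At least $2n-k^L$ ends are therefore reached exactly once. Shorter lengths follow by taking initial segments, and the second assertion follows by symmetry.

Part 3 is trivial for $b=1$. Otherwise, by parity, each end in question is reached from $v$ by a walk of length $b-2$. There are at most $k^{b-2}$ such ends, and each receives at most one plain walk from $u$. Now use part 2. ∎

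### The value of an old link and of a new one

Fix a link $vw$. Pairs below do not contain $v$, and $d$ denotes distance in $G$. Put

$$\kappa=k^{L-1},\qquad\Lambda=\kappa\big[(L-1)f(L)+Lf(L+1)\big],\qquad E=\epsilon L\kappa f(2).$$

A *$u$-route* of length $l=a+b$, with $a,b\ge1$, consists of a walk in $G$ of length $a$ ending at $v$, the step $v\to u$, and a walk in $G$ of length $b-1$ from $u$. There are $(l-1)k^{l-1}$ such routes.

For a pair, let $\lambda$ be the number of its geodesics that are $w$-routes. Call the pair *private* if it is at distance $L$ and has a unique geodesic, which is a $w$-route. By Lemma 6, the number of private pairs lies between $(1-2\epsilon)(L-1)\kappa$ and $(L-1)\kappa$.

Call a $w$-route *good* if its two parts, before and after $v$, are plain. A good route that is a geodesic is the only geodesic through $v$ between its ends. All but a fraction $4\epsilon$ of the $w$-routes of length $L+1$ are good. Hence

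$$\sum_{\text{pairs with }d=L+1,\ \lambda\ge2}\lambda\le4\epsilon Lk\kappa.\tag{3}$$

For a private pair, let $\mu$ count the walks in $G$ of length $L+2$ between its ends that visit $v$. Then

$$\sum_{\text{private pairs}}\mu\le6\epsilon(L+1)k^2\kappa.\tag{4}$$

To see this, consider all ordered pairs $(s,t)$ at distance $L$ with a unique geodesic, passing through $v$. Since $d(s,v)+d(v,t)=L$, a walk of length $L+2$ through $v$ has a part that is not a geodesic. By Lemma 6, there are at most $6\epsilon(L+1)k^{L+2}$ such walks in total. The pairs fall into $k$ symmetric classes, according to the link by which the geodesic leaves $v$. The class of $vw$ consists of the private pairs, which proves (4).

**Lemma 7.** *Deleting $vw$ lowers the payoff of $v$ by at least $\Lambda-O(E)$.*

**Proof.** Deleting a link at $v$ never increases the payment of any pair to $v$ (Lemma 0 of Ref. [6]).

A private pair initially pays $f(L)$. After the deletion its distance is at least $L+2$, and at least $k^2-\mu$ walks of that length avoid $v$. The remaining share of $v$ is thus at most $\mu/k^2$. By (4), the loss on private pairs is at least $(L-1)\kappa f(L)-O(E)$.

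Next fix $a\in\{1,\dots,L\}$. Sum $1/\sigma_{st}$ over the directed geodesics of length $L+1$ whose step $a+1$ is $v\to w$. By symmetry among the $nk$ links, this sum is at least

$$\frac{n(n-k^{L-1})}{nk}\ge(1-2\epsilon)\kappa.$$

Since $\sigma_{st}\ge k$, routes that are not good account for at most $4\epsilon\kappa$ of it. Each remaining pair keeps its distance and loses its only geodesic through $v$. Summing over $a$ gives a further loss of at least $L\kappa f(L+1)-O(E)$. ∎

**Lemma 8.** *Let $u\ne v$ be a non-neighbor of $v$ in $G$. Adding $vu$ to $G-vw$, or to $G$, raises the payoff of $v$ by at most $\Lambda-\frac12\kappa f(h)+O(E)$.*

**Proof.** We treat $G-vw$. The proof for $G$ is the same, with no private pairs and with $\lambda=0$.

Write $d'$ for distance in $G'=G-vw+vu$. Adding a link cannot increase the weight of an existing geodesic. The gain is therefore at most the total weight of the $u$-routes that are geodesics of $G'$.

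We first discard three kinds of pairs:

- those joined by a $u$-route shorter than $L$;
- non-private pairs with $d\le L$ and $\lambda\ge1$;
- pairs with $d=L+1$ and $\lambda\ge k$.

The route count, Lemma 6 and (3) show that there are $O(\epsilon L\kappa)$ such pairs. They contribute $O(E)$. Among the remaining pairs, only private ones can have $d'>d$.

*Case 1: $u$ is on the same side as $v$.* Routes of length $L$ contribute at most $(L-1)\kappa f(L)$.

The length of a $u$-route and the old distance between its ends have opposite parity. If such a route is a geodesic of length at least $L+1$, then $d'>d$, so its pair is private. These pairs contribute at most $(L-1)\kappa f(L+1)$. The gain is at most $\Lambda-\kappa f(L+1)+O(E)$.

*Case 2: $u$ is on the opposite side.* Now $G'$ is bipartite and $d(v,u)\ge3$.

There are $(L-1)\kappa$ routes of length $L$. At least $(1-2\epsilon)\kappa$ of them consist of a plain walk from some $s$ to $v$, followed by the step to $u$. For these, $d(s,v)+d(v,u)\ge L+2$. The walk of length $L$ from $s$ to $u$ given by Lemma 6 therefore avoids $v$, and the route has weight at most $f(L)/2$. In total, routes of length $L$ contribute at most

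$$(L-\tfrac32)\kappa f(L)+O(E).$$

A remaining pair with $d'=L+1$ has $d=L+1$. If it is joined by $\nu\ge1$ of the $u$-routes of that length, their share is at most $\nu/(\nu+k-\lambda)$. This is at most $\nu/k$ when $\lambda\le1$, and at most $(\nu+\lambda)/k$ in general. Since $\sum\nu\le Lk\kappa$, inequality (3) bounds this contribution by $L\kappa f(L+1)+O(E)$.

A remaining pair with $d'\ge L+2$ is private. Let $\nu$ now count its $u$-routes of length $L+2$. As in Lemma 7, the share of $v$ is at most $(\mu+\nu)/k^2$. Each such route has $a+b=L+2$, so either $d(s,v)<a$ or $d(v,t)<b$. Part 3 of Lemma 6 gives $\sum\nu\le6\epsilon(L+1)k^2\kappa$. Together with (4), this bounds the contribution by $O(E)$.

The gain in Case 2 is thus at most $\Lambda-\frac12\kappa f(L)+O(E)$. ∎

**Proof of Theorem 3.** We have $E\le h^3\kappa f(2)/q\le\kappa f(h)/C$. Choose $C$ so that the error terms in Lemmas 7 and 8 are each less than $\kappa f(h)/4$, and put $c=\Lambda-\kappa f(h)/4$.

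Every deletion loses more than $c$. Every addition, alone or after the deletion of another link at the same node, gains less than $c$. Hence every rewiring strictly lowers the mover's payoff. At link cost $c$, no single addition or deletion is profitable either. ∎
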